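\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hf}{\widehat f}
\newcommand{\hth}{\widehat\theta}
\newcommand{\df}{\operatorname{df}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Network Size Needed for Jackknife and Delta-Method Standard Errors in Nonparametric Regression}
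\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks attain the minimax rate of nonparametric regression without logarithmic loss. Liu, Boukai and Shang proved this for a network that also carries a standard error, and much smaller rate-optimal networks have been found since. We determine how far the network can shrink before the usual standard errors have the wrong order. Let $q_n=n^{d/(2\beta+d)}$ for a $\beta$-H\"older function of $d$ variables. Among all rate-optimal estimators with values in networks of width $T$ and depth $L$, the least factor by which the mean delta-method variance exceeds the risk has exact order $1+q_n/(T^2L)$. For the delete-$m$ jackknife it has exact order $1+q_n\log(n/m)/(T^2L^2\log T)$, provided that $L$ is at most polynomial in $T$ or $T$ is bounded. Thus the ordinary jackknife needs $\log n$ times the capacity needed for estimation, however the network is trained. The proof rests on an inequality between the entropy, the jackknife variance and the degrees of freedom of an estimator. We also find the smallest networks that support the pointwise limit theorem and the optimal test of Liu, Boukai and Shang through a linear smoother.
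\end{abstract}

\section{Introduction}

Deep networks are widely used to fit regression functions, and their rates of convergence are well understood; see \citet{sh20} and \citet{kl21}. A fitted curve is more useful when it comes with a standard error. Two general recipes are the delta method, long used for networks \citep{t96,hd97}, and the jackknife \citep{es81,sw89}. Both infer the variance from the response of the fit to a small change in the data. We ask what this demands of the architecture.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\epsilon_i ,
\end{equation}
where $X_i\in[0,1]^d$, the noise is standard normal, and $f_0$ lies in a $\beta$-H\"older ball. The effective dimension and the minimax squared $L^2$ risk \citep{s82} have the orders
\[
q_n=n^{\frac{d}{2\beta+d}},\qquad r_n=q_n/n=n^{-\frac{2\beta}{2\beta+d}} .
\]
Write $\cF(L,T)$ for the ReLU networks with $L$ hidden layers of width $T$. If $\widehat V(x)$ is the variance that one of the two recipes assigns to $\hf(x)$, the quantity we study is
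\begin{equation}\label{eq:goal}
\inf_{\hf}\ \sup_{f_0}\ \frac1{r_n}\,\E_{f_0}\int\widehat V(x)\,Q(x)\,dx ,
\end{equation}
where $Q$ is the design density and $\hf$ ranges over all estimators with values in $\cF(L,T)$ and risk $O(r_n)$. The true integrated variance of such an estimator is $O(r_n)$. So \eqref{eq:goal} is an inflation factor that no training method can avoid.

\citet{lbs22} obtained the rate $r_n$, free of logarithms, from a network with $T\asymp q_n$ and $L\asymp\log n$ that emulates a least squares spline. Their estimator is linear in the responses, and the normalization in their pointwise limit theorem is the delta-method standard error of that spline. Later work reduced the network by bit extraction \citep{y18,syz22,y25,ob24}. The best result is that of \citet{n26}: least squares attains $r_n$ when $T^2L^2\log T\asymp q_n$. These later papers concern approximation error and risk only.

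We show that this reduction has a price, and we compute it. For $L$ at most polynomial in $T$, and both above a constant, the following conditions are necessary and sufficient up to constants.
\begin{center}
\begin{tabular}{ll}
\hline
Requirement in addition to risk $O(r_n)$ & Architecture\\
\hline
none (known) & $T^2L^2\log T\gtrsim q_n$\\
delete-$m$ jackknife variance $O(r_n)$ & $T^2L^2\log T\gtrsim q_n\log(en/m)$\\
delta-method variance $O(r_n)$ & $T^2L\gtrsim q_n$\\
\hline
\end{tabular}
\end{center}
Between the first threshold and the other two we find the exact order of \eqref{eq:goal}. On the smallest rate-optimal networks it is $\log n$ for the ordinary jackknife and $L\log T$ for the delta method. The latter can be as large as $\sqrt{q_n}$.

There are two byproducts. First, the limit theorem and the test of \citet{lbs22} hold as soon as $T^2L$ is proportional to the number of B-splines, for instance at constant depth and the square root of their width, and linear smoothers can do no better. Second, the main theorem extends to additive models.

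Several earlier results are related. \citet{zl18} determine the number of bits needed for minimax estimation, with no stability requirement. \citet{clb26} study minimax estimation under stability constraints, with no restriction on the range of the estimator. In our problem neither constraint is costly alone, and the loss comes from imposing both. In noiseless approximation, a continuous choice of weights rules out the gains from bit extraction \citep{dhm89,y18}. That topological obstruction does not govern \eqref{eq:goal}. Our jackknife bound assumes no continuity, and we construct rate-optimal estimators that are Lipschitz in the responses and have far fewer than $q_n$ weights.

Section~\ref{sec:prelim} defines the variance estimates and Section~\ref{sec:main} states the main theorem. Its lower bounds are proved in Section~\ref{sec:lower} and its upper bounds in Section~\ref{sec:upper}. Sections~\ref{sec:linear} and~\ref{sec:additive} treat the byproducts. The Appendix proves two standard lemmas and lists the symbols.

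\section{Preliminaries and Notation}\label{sec:prelim}

Let $\sigma(t)=\max(t,0)$ and $\Omega=[0,1]^d$. The class $\cF(L,T)$ consists of the functions $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ on $\Omega$, where the $A_l$ are affine, $\sigma$ acts coordinatewise, and each hidden layer has at most $T$ neurons. As in \citet{lbs22}, the weights are unrestricted. The class is the image of $\R^p$, with $p\le CT^2L$, under a locally Lipschitz map into the continuous functions on $\Omega$.

Let $\beta_-$ be the largest integer below $\beta$. The H\"older ball $\Lambda=\Lambda^\beta(F,\Omega)$ contains the functions for which the sup norms of the derivatives of order at most $\beta_-$ and the $(\beta-\beta_-)$-H\"older constants of those of order $\beta_-$ sum to at most $F$. We write $\|g\|_{L^2}^2=\int g^2Q$ and $\|g\|^2=\int_\Omega g^2$. The Euclidean norm is $|\cdot|$, the truncation of $t$ to $[-a,a]$ is $[t]_a$, and $\X=(X_1,\dots,X_n)$.

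Suppose that for each design $Y\mapsto\hf$ is locally Lipschitz from $\R^n$ to $L^2$, and hence differentiable almost everywhere. The mean integrated \emph{delta-method variance} is
\[
\Delta(\hf)=\sum_{i=1}^n\E\Big\|\frac{\partial\hf}{\partial Y_i}\Big\|_{L^2}^2 .
\]
For other estimators we put $\Delta(\hf)=\infty$.

For $1\le m\le n$, let $S$ be a uniformly random $m$-subset of $\{1,\dots,n\}$, and let $\hf^S$ be the estimator recomputed after the $Z_i$, $i\in S$, are replaced by independent copies. Put
\[
J_m(\hf)=\frac n{2m}\,\E\|\hf-\hf^S\|_{L^2}^2 .
\]
The same formula defines $J_m(g)$ for any square integrable statistic $g$ with values in a Hilbert space. Both $\Delta$ and $J_m$ depend on $f_0$. To relate $J_m$ to the \emph{delete-$m$ jackknife}, take $n+m$ observations and let $\hf_U$ be computed from the $n$-subset $U$. The jackknife variance $\widehat V_m(x)$ is $n/m$ times the variance of $\hf_U(x)$ over a uniformly random $U$.

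\begin{lemma}\label{lem:J}
We have $J_m(g)=(n/m)\,\E\|g-\E(g\mid S,Z_{S^c})\|^2$ in the norm of the Hilbert space. As $m$ grows, $J_m$ does not increase and $mJ_m$ does not decrease. If $\hf$ is symmetric in the observations, then $J_m(\hf)/2\le\E\int\widehat V_mQ\le J_m(\hf)$.
\end{lemma}

The proof is in the Appendix. In particular $J_n$ is the true variance, $\sqrt{J_m}$ is a seminorm, and $J_m(g)\le(n/m)\E\|g\|^2$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n,m,L,T$ or $f_0$. All statements are for $n$ sufficiently large. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$, uniformly in $m,L,T$ and $f_0$.

\section{Minimal Variance Inflation of Network Estimators}\label{sec:main}

We work under the following condition on the design and the noise.

\begin{assumption}\label{A}
The design density satisfies $c_Q^{-1}\le Q\le c_Q$ on $\Omega$. The $\epsilon_i$ are $N(0,1)$ and independent of the design.
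\end{assumption}

Let $\cE_K(L,T)$ be the set of measurable estimators with values in $\cF(L,T)$ such that $\E\|\hf-f_0\|_{L^2}^2\le Kr_n$ for all $f_0\in\Lambda$. The two versions of \eqref{eq:goal} are
\[
\Delta^*=\inf_{\hf\in\cE_K(L,T)}\ \sup_{f_0\in\Lambda}\frac{\Delta(\hf)}{r_n},
\qquad
J_m^*=\inf_{\hf\in\cE_K(L,T)}\ \sup_{f_0\in\Lambda}\frac{J_m(\hf)}{r_n}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A} hold, fix $\beta,F,K>0$, and let $1\le m\le n$.
\begin{enumerate}
\item[(a)] Let $L\ge1$, $T\ge2$ and $\ell=\min\{T,\log(TL)\}$. If $\cE_K(L,T)$ is not empty, then $T^2L^2\ell\gtrsim q_n$ and
\[
\Delta^*\gtrsim1+\frac{q_n}{T^2L},\qquad
J_m^*\gtrsim1+\frac{q_n\log(n/m)}{T^2L^2\ell}.
\]
For estimators whose weights are bounded by a fixed power of $T$, one may replace $\ell$ by $\log T$.
\item[(b)] There are $K_0$ and $C_0$, depending only on $\beta,d,F,c_Q$, such that if $K\ge K_0$, $\min(L,T)\ge C_0$ and $T^2L^2\log T\ge q_n$, then
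\[
\Delta^*\lesssim1+\frac{q_n}{T^2L},\qquad
J_m^*\lesssim1+\frac{q_n\log(n/m)}{T^2L^2\log T}.
\]
The estimators attaining these bounds are symmetric and not randomized, and they depend on $Q$ only through $c_Q$.
\end{enumerate}
\end{theorem}

The bounds on $\Delta^*$ match for every architecture in (b). The bounds on $J_m^*$ match when $\ell\asymp\log T$, that is, when $L$ is at most polynomial in $T$ or $T$ is bounded. Otherwise they differ by at most the factor $\ell/\log T$, which we do not remove. The same gap is open for approximation by networks with unrestricted weights; see \citet{y25} and \citet{n26}.

The theorem can be read as a count of bits. The network holds about $T^2L$ real numbers and can read about $L\log T$ bits from each. Estimation needs a bounded number of bits for each of $q_n$ coefficients. The delete-$m$ jackknife needs $\log(en/m)$ bits per coefficient, and the delta method needs a whole real number. If only a fraction $\rho$ of the coefficients can be stored so precisely, the best possible inflation is $1/\rho$.

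The least squares estimators of \citet{n26} have bounded weights and $T^2L^2\log T\asymp q_n$. By (a), their worst-case mean jackknife variance is at least of order $r_n\log n$, whichever minimizer is selected, although their risk is $O(r_n)$.

\begin{remark}
The theorem concerns the mean of the integrated variance estimate. It does not say that inflation occurs at a typical point of a typical sample, and it does not exclude confidence intervals obtained by other means. For example, (b) shows that deleting half of the sample costs nothing. Part (a) also covers estimators with a random seed that is held fixed while the data are perturbed: one adds the seed to the conditioning in Lemmas~\ref{lem:J}, \ref{lem:delta} and~\ref{lem:info}.
\end{remark}

\section{Proof of the Lower Bounds}\label{sec:lower}

We first show that a rate-optimal estimator has at least of order $q_n$ degrees of freedom at some $f_0$. We then bound its degrees of freedom from above in two ways, by $\Delta$ and the dimension of the network class, and by $J_m$ and the entropy of the class.

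\subsection{Degrees of Freedom of a Rate-Optimal Estimator}\label{sec:bumps}

Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$. For an integer $M\ge1$ put $N=M^d$, and let $\phi_v$, $v\in\{0,\dots,M-1\}^d$, be $\varphi(M\cdot-v)$ normalized to have $\|\phi_v\|_{L^2}=1$. These functions have disjoint supports and $\phi_v^2\le CN$. Write $\phi=(\phi_v)_v$. There is $c_1>0$, independent of $M$, such that
\[
f_\theta=\langle\theta,\phi\rangle\in\Lambda\quad\text{for all }\theta\in[-a,a]^N,\qquad a=c_1N^{-\beta/d-1/2}.
\]
Define $\Pi g=\int[g]_F\,\phi\,Q\in\R^N$. By Bessel's inequality $\Pi$ is $1$-Lipschitz on $L^2$ and $|\Pi g|\le F$. Also $\Pi f_\theta=\theta$ on the cube. For $\hf\in\cE_K(L,T)$ put $\hth=\Pi\hf$. For a bounded statistic $\vartheta\in\R^N$ define
\[
\df(\vartheta)=\sum_{i=1}^n\E\big[\epsilon_i\langle\vartheta,\phi(X_i)\rangle\big].
\]
The vector $\sum_i\epsilon_i\phi(X_i)$ is centred and has mean square $nN$. Hence
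\begin{equation}\label{eq:cs}
\df(\vartheta)^2\le nN\,J_n(\vartheta).
\end{equation}
The next lemma is the integration by parts behind the van Trees inequality \citep{gl95}.

\begin{lemma}\label{lem:df}
Let $M=\lfloor c_2n^{1/(2\beta+d)}\rfloor$, where $c_2>0$ is small enough in terms of $K$. For each $\hf\in\cE_K(L,T)$ there is $\theta\in[-a,a]^N$ such that $\df(\hth)\ge N/2$ under $f_0=f_\theta$.
\end{lemma}

\begin{proof}
The score for $\theta$ is $\sum_i\epsilon_i\phi(X_i)$. Since $\hth$ is bounded, the bias $\E_\theta\hth-\theta$ is smooth in $\theta$ and has divergence $\df(\hth)-N$. Its norm is at most $\sqrt{Kr_n}$ on the cube. The density $\nu(\theta)=\prod_va^{-1}\cos^2(\pi\theta_v/2a)$ vanishes on the boundary of the cube, and $\int|\nabla\nu|^2/\nu=\pi^2N/a^2$. Therefore
\[
\int\{\df(\hth)-N\}\,\nu=-\int\langle\E_\theta\hth-\theta,\nabla\nu\rangle
\ge-\frac{\pi\sqrt{Kr_nN}}a\ge-\frac{\pi\sqrt K\,c_2^\beta}{c_1}\,N .
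\]
The right side is at least $-N/2$ for small $c_2$.
\end{proof}

For the rest of the section we fix this $M$, so that $N\asymp q_n$, and work under this $f_\theta$. The matrix $\Gamma_S=|S|^{-1}\sum_{i\in S}\phi(X_i)\phi(X_i)^\top$ is diagonal. Each diagonal entry is an average of i.i.d.\ variables in $[0,CN]$ with mean one. By Chernoff's bound,
\begin{equation}\label{eq:gram}
\|\Gamma_S\|_{\rm op}\le CN,\qquad
\PP(\|\Gamma_S\|_{\rm op}>2)\le Ne^{-c\sqrt{n/N}}\quad\text{if }|S|\ge\sqrt{nN},
\end{equation}
and this probability is negligible.

\subsection{The Delta Method}

\begin{lemma}\label{lem:delta}
We have $\df(\hth)^2\le3n\min(p,N)\,\Delta(\hf)$.
\end{lemma}

\begin{proof}
Assume $\Delta(\hf)<\infty$ and fix the design. We claim that the $N\times n$ Jacobian $\nabla\hth$ of $Y\mapsto\hth$ has rank at most $p$ almost everywhere. Choose $p+1$ coordinates of $\hth$ and $p+1$ responses, if there are that many, and freeze the other responses. This gives a locally Lipschitz map of $\R^{p+1}$ to itself. Its range lies in a locally Lipschitz image of $\R^p$, which is a null set. By the area formula its Jacobian determinant vanishes almost everywhere. Fubini's theorem proves the claim.

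Let $\Phi$ be the $n\times N$ matrix with rows $\phi(X_i)^\top$. Gaussian integration by parts gives
\[
|\df(\hth)|=|\E\operatorname{tr}(\Phi\nabla\hth)|\le\sqrt{\min(p,N)}\ \E\big[\|\Phi\|_{\rm op}\|\nabla\hth\|_{\rm HS}\big].
\]
By \eqref{eq:gram}, $\E\|\Phi\|_{\rm op}^2\le3n$. Since $\Pi$ is $1$-Lipschitz, $\E\|\nabla\hth\|_{\rm HS}^2\le\Delta(\hf)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{An Information Inequality for the Jackknife}

The following lemma is the main technical result. Reveal the noise variables one at a time. When $r$ of them remain, a stable estimator is already known up to a variance proportional to $r$. Yet it must have a fixed covariance with the next noise variable. It therefore carries information of order $1/r$ about that variable, and these amounts add up to a logarithm. The passage from covariance to mutual information is familiar; see \citet{l23}. Information is also summed over scales, for a different problem, in the streaming lower bound of \citet{bgw20}.

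\begin{lemma}\label{lem:info}
Let the statistic $\vartheta\in\R^N$ take at most $e^B$ values, each of norm at most $F$. Then for $\sqrt{nN}\le m\le n$,
\[
B\,\Big\{J_m(\vartheta)+\frac1n\Big\}\ \ge\ \frac{\df(\vartheta)^2}{4n}\,\log\frac nm .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be a uniformly random permutation, independent of the data. Put $S_r=\{\tau(1),\dots,\tau(r)\}$, and let $\cG_r$ be generated by $\tau$, $\X$ and $\epsilon_{\tau(r+1)},\dots,\epsilon_{\tau(n)}$. The variable $\epsilon_{\tau(r)}$ is standard normal and independent of $\cG_r$. Let $\mu_r=\E(\epsilon_{\tau(r)}\mid\cG_r,\vartheta)$. A law with mean $\mu$ has Kullback--Leibler divergence at least $\mu^2/2$ from $N(0,1)$. So the chain rule for mutual information gives
\begin{equation}\label{eq:chain}
\frac12\sum_{r=1}^n\E\mu_r^2\le\sum_{r=1}^nI(\vartheta;\epsilon_{\tau(r)}\mid\cG_r)
=I(\vartheta;\epsilon_1,\dots,\epsilon_n\mid\tau,\X)\le B .
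\end{equation}

Let $U_r=\vartheta-\E(\vartheta\mid S_r,Z_{S_r^c})$. Both $\vartheta-U_r$ and $X_{\tau(r)}$ are $\cG_r$-measurable. Hence
\begin{equation}\label{eq:cov}
\frac{\df(\vartheta)}n=\E\big[\epsilon_{\tau(r)}\langle\vartheta,\phi(X_{\tau(r)})\rangle\big]
=\E\big[\epsilon_{\tau(r)}\langle U_r,\phi(X_{\tau(r)})\rangle\big]
=\E\big[\mu_r\langle U_r,\phi(X_{\tau(r)})\rangle\big].
\end{equation}
Given the data and the set $S_r$, the vector $U_r$ is fixed and $\tau(r)$ is uniform on $S_r$. Moreover $|U_r|\le2F$, and $\E|U_r|^2=(r/n)J_r(\vartheta)$. For $r\ge m$, \eqref{eq:gram} and Lemma~\ref{lem:J} therefore give
\[
\E\langle U_r,\phi(X_{\tau(r)})\rangle^2=\E\,U_r^\top\Gamma_{S_r}U_r
\le2\E|U_r|^2+\frac2{n^2}\le\frac{2r}n\Big\{J_m(\vartheta)+\frac1n\Big\}.
\]
By the Cauchy--Schwarz inequality in \eqref{eq:cov},
\[
\E\mu_r^2\ge\frac1r\cdot\frac{\df(\vartheta)^2}{2n\{J_m(\vartheta)+1/n\}},\qquad m\le r\le n .
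\]
Insert this in \eqref{eq:chain} and use $\sum_{r=m}^n1/r\ge\log(n/m)$.
\end{proof}

We apply the lemma to a fine net of the network class. The usual bound, pseudo-dimension times $\log n$, would lose the very logarithm at issue. The following bound is proved in the Appendix by counting sign patterns directly, as in \citet{gj95} and \citet{bhlm19}.

\begin{lemma}\label{lem:entropy}
The class $\{[g]_F:g\in\cF(L,T)\}$ has an $n^{-2}$-net in $L^2$ with $e^B$ elements, where
\[
B\le CT^2L\big\{L\min(T,\log(nTL))+\log(nTL)\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemmas~\ref{lem:df} and~\ref{lem:delta} give $\Delta(\hf)\ge N^2/\{12n\min(p,N)\}$, which is the bound on $\Delta^*$. By \eqref{eq:cs} and Lemma~\ref{lem:J},
\begin{equation}\label{eq:trivial}
J_m(\hf)\ge J_m(\hth)\ge J_n(\hth)\ge N/(4n).
\end{equation}
Let $\vartheta$ be the image under $\Pi$ of the net point nearest to $[\hf]_F$. Then $|\vartheta-\hth|\le n^{-2}$. So $\df(\vartheta)\ge N/4$, by \eqref{eq:cs} applied to $\vartheta-\hth$. Also $J_m(\vartheta)+1/n\le2J_m(\hf)+2/n\le4J_m(\hf)$, by \eqref{eq:trivial}. Lemma~\ref{lem:info} yields
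\begin{equation}\label{eq:JB}
J_m(\hf)\gtrsim r_n\,\frac{q_n\log(n/m)}B
\end{equation}
for $m\ge m_0=\lceil\sqrt{nN}\rceil$. The bound extends to $m<m_0$, because $J_m\ge J_{m_0}$ and $\log(n/m_0)\gtrsim\log n$.

For $m=\lceil n/2\rceil$ we have $J_m(\hf)\le2Kr_n$, so \eqref{eq:JB} forces $B\gtrsim q_n$. By Lemma~\ref{lem:entropy} this implies $TL\ge q_n^{1/3}$. Hence $\log(nTL)\lesssim\log(TL)\lesssim L\log T\le L\ell$, and $B\lesssim T^2L^2\ell$. Together with \eqref{eq:trivial} and \eqref{eq:JB}, this proves the claims for unrestricted weights. For weights bounded by a power of $T$, \citet[Theorem~2.1]{ob24} provide an $n^{-2}$-net in the sup norm with $B\lesssim T^2L(L\log T+\log n)$, and this is $O(T^2L^2\log T)$.
\end{proof}

\section{Construction of Optimal Networks}\label{sec:upper}

Following the plan of \citet{lbs22}, we compute a least squares pilot estimator and transfer it to a network. In between we add a step. Each coefficient is passed through a continuous staircase, so that most coefficients become integers and a fraction of order $\rho$ lie on ramps of slope $1/\rho$. Only the latter need precise storage.

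\subsection{A Pilot Estimator Through Piecewise Polynomials}\label{sec:pilot}

Fix an integer $k\ge\max(\beta,2)$. Let $V_j$ consist of the functions that are polynomials of degree less than $k$ in each variable on every dyadic cube of side $2^{-j}$. We use a multiwavelet basis \citep{a93}. Choose orthonormal bases, for Lebesgue measure, of $V_0$ and of its orthogonal complement in $V_1$. A \emph{family of level $j$} is a set
\[
\{2^{jd/2}\psi(2^j\cdot-v):v\in\{0,\dots,2^j-1\}^d\},
\]
where $\psi$ is one of these basis functions, extended by zero outside $\Omega$. The basis of $V_0$ is used only at level $0$. The families of levels $j<j_*$ form an orthonormal basis $\bm\psi=(\psi_\lambda)$ of $V_{j_*}$, with at most $(2k)^d$ families per level. We shall choose $j_*$ so that $q=\dim V_{j_*}\asymp q_n$.

Let $\theta_\lambda=\int f_0\psi_\lambda$. By Taylor's theorem and the support properties of the basis, for $\lambda$ of level $j$,
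\begin{equation}\label{eq:basis}
|\theta_\lambda|\le C2^{-j(\beta+d/2)},\qquad
\|f_0-\langle\theta,\bm\psi\rangle\|_{\sup}\le C2^{-j_*\beta},\qquad
|\bm\psi(x)|^2\le Cq .
\end{equation}
Let $\Psi$ have rows $\bm\psi(X_i)^\top$, and let $\Omega_n$ be the event that the eigenvalues of $\Psi^\top\Psi/n$ lie in $[1/(2c_Q),2c_Q]$. By the matrix Chernoff bound \citep{t12}, $\PP(\Omega_n^c)\le2qe^{-cn/q}$, which is negligible. On $\Omega_n$ put
\[
\widetilde\theta=(\Psi^\top\Psi)^{-1}\Psi^\top Y,\qquad
\delta=2^{-j_*(\beta+d/2)}\asymp n^{-1/2},\qquad u=\widetilde\theta/\delta .
\]
Given a design in $\Omega_n$, the vector $\widetilde\theta$ is Gaussian with covariance $(\Psi^\top\Psi)^{-1}$, and its mean is within $C2^{-j_*\beta}$ of $\theta$. Thus
\begin{equation}\label{eq:pilot}
\E(|\widetilde\theta-\theta|^2\mid\X)\lesssim r_n,\qquad cI\preceq\operatorname{Cov}(u\mid\X)\preceq CI .
\end{equation}
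So $u$ is conditionally distributed as $u'+\zeta$, with $\zeta\sim N(0,cI)$ independent of $u'$. A normal variable of fixed variance has a bounded density modulo one. Hence there is $C_1\ge1$ such that, for every $1$-periodic $h\ge0$ and every $t$,
\begin{equation}\label{eq:dither}
\E h(t+\zeta_\lambda)\le C_1\int_0^1h .
\end{equation}

\subsection{Network Representation of Series}\label{sec:rep}

In this subsection $A\ge2$ is a fixed constant, and $W\ge2$ and $H\ge1$ are integers with
\begin{equation}\label{eq:WH}
\log n\le AH\log W .
\end{equation}
A network has \emph{size} $(W,H)$ if its width is at most $CW$ and its depth is at most $CH$. This property is preserved by a bounded number of compositions, parallel combinations, affine maps and minima. Values are carried between layers by $t=\sigma(t)-\sigma(-t)$. A continuous piecewise linear function with $O(W)$ breakpoints takes one layer of width $O(W)$. We quote two further facts.

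\begin{proposition}\label{prop:known}
\begin{enumerate}
\item[(i)] A continuous piecewise linear function with at most $6W^2H$ breakpoints, all in a compact interval, agrees on that interval with a network of width $6W+2$ and depth $2H$ \textup{(\citealp{ddfhp22}; see \citealp[Lemma~4.2]{y25})}.
\item[(ii)] A monomial of degree at most $e$ on a unit cube is approximated uniformly within $9e(W+1)^{-7eH}$ by a network of width $9(W+1)+e-1$ and depth $7e^2H$ \textup{\citep[Proposition~4.1]{lsyz21}}.
\end{enumerate}
\end{proposition}

We also use \emph{digit extraction} \citep{bhlm19}. Let $2\le R\le CW$ be an integer and $0<\eta<1$. On the numbers $t\in[0,R^e)$ with fractional part at most $1-\eta$, the leading digit $\lfloor t/R^{e-1}\rfloor$ agrees with a continuous piecewise linear function with at most $2R$ breakpoints. By subtracting and repeating, $e$ layers of width $O(W)$ produce the base-$R$ digits of $\lfloor t\rfloor$ one after another.

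The next lemma is a variant of the point-fitting networks of \citet{syz22}. Its second part is the rank structure of \citet{j89}. Other encodings of sparse vectors appear in \citet{s23} and \citet{y25}.

\begin{lemma}\label{lem:table}
Let $t(0),\dots,t(n_0-1)$ be integers in $[0,2^b)$, where $1\le b\le A\log n$, and let at most $P$ of them be nonzero. If $n_0+Pb\le AW^2H^2\log W$, then a network of size $(W,H)$ maps each $i\in\{0,\dots,n_0-1\}$ to $t(i)$.
\end{lemma}

\begin{proof}
First suppose that $n_0b\lesssim W^2H^2\log W$. We compute the partial sums $\sum_{i'<i}t(i')$ for $0\le i\le n_0$. Their differences give $t(i)$.

Put $w=\lceil\frac12\log_2W\rceil$. Cut the indices into runs of length $\lceil Hw/b\rceil$, padding with zeros. There are $O(W^2H)$ runs. The entries of a run, written one after another in binary, form an integer $y$ with at most $Hw+b$ bits. By \eqref{eq:WH}, $y$ has $O(H)$ digits $y_l$ in base $2^w$. Three quantities are constant on each run: its first index, the sum of all earlier entries, and $y$. Proposition~\ref{prop:known}(i) computes them from $i$. This also gives the number $v$ of entries that precede $i$ in its run.

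The sum of these $v$ entries is $\sum_le_l(y_l,v)$, where $e_l$ is the contribution of those bits of $y_l$ that belong to the first $v$ entries. A digit meets at most $w$ consecutive entries. So $e_l$ is unchanged when $v$ is truncated to a suitable interval of $w+1$ integers. It is then a function of a single integer with at most $2^w(w+1)\lesssim W$ possible values, and one layer computes it. Extracting the digits and accumulating the $e_l$ takes $O(H)$ layers.

In the general case, apply this construction with $b=1$ to the indicators $e(i)=1\{t(i)\ne0\}$. This gives $e(i)$ and the rank $r(i)=\sum_{i'<i}e(i')$. Apply it again to the list $t'$ of nonzero entries, followed by one zero. Then $t(i)=\sigma\big(t'(r(i))-2^b(1-e(i))\big)$.
\end{proof}

Call $\psi:\R^d\to\R$ a \emph{template} if it vanishes outside $\Omega$ and is either a polynomial on each of the $2^d$ dyadic subcubes of $\Omega$, or the tensor product cardinal B-spline of order $k$ scaled to have support $\Omega$. In the next lemma it is essential that the representation is exact and that $\widetilde\psi$ does not depend on the coefficients. An approximate representation would give no control of derivatives with respect to the data.

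\begin{lemma}\label{lem:series}
Let $\psi$ be a fixed template and $G$ a positive integer with $G^d\le n$. There is a continuous $\widetilde\psi$, vanishing outside $\Omega$, with $\|\widetilde\psi-\psi\|\le n^{-A}$. For the B-spline this bound holds in the sup norm. Moreover
\[
y\mapsto\sum_{v\in\{0,\dots,G-1\}^d}\alpha_v\,\widetilde\psi(y-v)
\]
coincides on $[0,G]^d$ with a network of size $(W,H)$ whenever
\begin{enumerate}
\item[(i)] the $\alpha_v$ are real and at most $W^2H$ of them are nonzero; or
\item[(ii)] the $\alpha_v$ are integers with $|\alpha_v|<2^b$, where $1\le b\le A\log n$, at most $P$ of them are nonzero, and $G^d+Pb\le AW^2H^2\log W$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega$ the B-spline is a fixed polynomial in the bounded features $\sigma(kx_l-i)$. A template of the other kind is a fixed polynomial in the $x_l$ and the indicators $1\{x_l\ge1/2\}$, which we replace by sufficiently steep ramps. By Proposition~\ref{prop:known}(ii) and \eqref{eq:WH}, a network $\psi_0$ of size $(W,H)$ is within $n^{-A}/2$ of $\psi$ on $\Omega$ in the required norm, and $|\psi_0|\le C_\psi$ there.

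For small $\eta>0$ define the cutoff
\[
\kappa(y)=\min\Big\{1,\ \sigma\Big(\eta^{-1}\min_l\dist(y_l,\Z)-1\Big)\Big\}.
\]
Put $\psi^\pm=\min\{\sigma(\pm\psi_0)/C_\psi,\kappa\}$ on $\Omega$ and $\psi^\pm=0$ elsewhere, and let $\widetilde\psi=C_\psi(\psi^+-\psi^-)$. On $\Omega$ we have $|\widetilde\psi|\le|\psi_0|$, and $\widetilde\psi=\psi_0$ at distance at least $2\eta$ from the boundary. So the error bounds hold for small $\eta$. For the sup norm we use that the B-spline is continuous and vanishes on the boundary.

Let $e=\lceil\log n/\log W\rceil\lesssim H$. For $y_l\in[0,G]$, applying $t\mapsto\dist(Wt,\Z)$ to $y_l/W^e$ a total of $e$ times gives $\dist(y_l,\Z)$. Thus $\kappa$ is computed exactly on $[0,G]^d$ with size $(W,H)$. Digit extraction gives a network $v(y)$ of that size which equals $(\lfloor y_l\rfloor)_l$ whenever $\kappa(y)>0$. Let
\[
\iota(y)=\sum_lG^{l-1}v_l(y),\qquad
h^\pm(y)=\min\big\{\sigma(\pm\psi_0(y-v(y)))/C_\psi,\ \kappa(y)\big\}.
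\]
Then $h^\pm(y)=\sum_v\psi^\pm(y-v)\in[0,1]$ on all of $[0,G]^d$, and $\iota(y)$ is the index of the cell containing $y$ whenever $h^\pm(y)>0$. Number the coefficients by this index. It remains to compute $\alpha_\iota h$ for $h=h^\pm$, where the product is understood to be zero if $h=0$.

Let $S_\alpha$ be continuous with slope $\alpha_i$ on $[i,i+1]$. Then
\begin{equation}\label{eq:mult}
\alpha_\iota h=S_\alpha(\iota+h)-S_\alpha(\iota).
\end{equation}
For $h>0$ this is the definition of $S_\alpha$. For $h=0$ the two terms cancel, whatever the value of $\iota$ and however $S_\alpha$ is extended outside $[0,G^d]$. In case (i), $S_\alpha$ has at most $2W^2H$ breakpoints, and Proposition~\ref{prop:known}(i) applies.

In case (ii), treat the positive and negative parts of $\alpha$ separately. Compute $\alpha_\iota$ by Lemma~\ref{lem:table} and extract its $O(H)$ base-$W$ digits. Multiply each digit by $h$ using \eqref{eq:mult}, with the digit in place of $\iota$ and slopes $0,1,\dots,W-1$, and accumulate the products with their place values. Again every term vanishes when $h=0$.
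\end{proof}

\subsection{The Network Estimators}

Assume the hypotheses of Theorem~\ref{thm:main}(b), with $C_0=2C_*$ for a constant $C_*$ chosen in Lemma~\ref{lem:member}. Put
\[
W=\lfloor T/C_*\rfloor,\qquad H=\lfloor L/C_*\rfloor,\qquad
\cB=W^2H^2\log W\asymp T^2L^2\log T .
\]
Then $\cB\gtrsim q_n$, so $\max(W,H)\ge q_n^{1/5}$. Let $j_*$ be the largest integer with $2^{j_*d}\le\min(q_n,\cB)$. Thus $q\asymp q_n$, as required in Section~\ref{sec:pilot}.

Level $j<j_*$ receives the share $\gamma_j=\max\{2^{-(j_*-j)/4},q_n^{-1/10}\}$ of the network. Note that $\sum_j\gamma_j\le7$ and $2^{jd}\le\gamma_j^4\,2^{j_*d}$. Set
\[
(W_j,H_j)=\begin{cases}(\lceil\gamma_jW\rceil,\ H)&\text{if }W\ge H,\\ (W,\ \lceil\gamma_jH\rceil)&\text{if }W<H.\end{cases}
\]
In both cases $W_j\ge\sqrt W$ and $\max(W_j,H_j)\ge q_n^{1/10}$. Hence $(W_j,H_j)$ satisfies \eqref{eq:WH} with a constant depending only on $\beta$ and $d$, and
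\begin{equation}\label{eq:share}
W_j^2H_j\ge\gamma_j^2W^2H,\qquad W_j^2H_j^2\log W_j\ge\gamma_j^2\cB/2 .
\end{equation}
For each family of level $j$, apply Lemma~\ref{lem:series} with $G=2^j$ and size $(W_j,H_j)$, and let $\widetilde\psi_\lambda=2^{jd/2}\widetilde\psi(2^j\cdot-v)$. Since $\|\widetilde\psi_\lambda-\psi_\lambda\|\le n^{-2}$, every $\alpha\in\R^q$ satisfies
\begin{equation}\label{eq:frame}
\Big\|\sum_\lambda\alpha_\lambda(\widetilde\psi_\lambda-\psi_\lambda)\Big\|\le\frac{|\alpha|}n,\qquad
\Big\|\sum_\lambda\alpha_\lambda\widetilde\psi_\lambda\Big\|_{L^2}\le C|\alpha| .
\end{equation}

Let $b=\lceil\log_2(2n/m)\rceil$. The budget of precisely stored coefficients is
\[
P=W^2H\quad\text{for the delta method},\qquad P=\cB/b\quad\text{for the jackknife}.
\]
In both cases $P\gtrsim\sqrt{q_n}$. Put $P_j=\gamma_j^2P\ge q_n^{1/4}$ and $\rho=\min\{1,P/(8C_1q_n)\}\ge1/n$.

Define the staircase $s$ by $s(t)=\min(t/\rho,1)$ on $[0,1]$ and $s(t+1)=s(t)+1$. It is continuous, it takes integer values outside the ramps $\Z+[0,\rho]$, and
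\begin{equation}\label{eq:stair}
|s(t)-t|\le1,\qquad\int_0^1s'(t)^2\,dt=1/\rho .
\end{equation}
By \eqref{eq:basis} there are integers $a_j\le C2^{(j_*-j)(\beta+d/2)}$ that bound $|\theta_\lambda|/\delta$ at level $j$ for all $f_0\in\Lambda$. Put $z_\lambda=[s(u_\lambda)]_{a_j}$.

We switch the estimator off, continuously, if too many coordinates lie on ramps. Let $\omega(t)=\sigma(1-\dist(t,\Z+[0,\rho])/\rho)$, which equals one on the ramps, and
\[
\chi=\min\Big\{1,\ \min_{\mathcal A}\,\sigma\Big(P_{j(\mathcal A)}-\sum_{\lambda\in\mathcal A}\omega(u_\lambda)\Big)\Big\},
\]
where $\mathcal A$ runs over the families and $j(\mathcal A)$ is the level of $\mathcal A$. On $\Omega_n$ define
\[
g=\delta\sum_\lambda z_\lambda\widetilde\psi_\lambda,\qquad
\hf_\Delta=\chi g,\qquad
\hf_J=\chi\delta\sum_\lambda2^{-b}\lfloor2^bz_\lambda\rfloor\,\widetilde\psi_\lambda ,
\]
and let all three vanish off $\Omega_n$. Each estimator is used with its own value of $P$. Since $\delta^2\sum_j2^{jd}a_j^2\le C$, all three functions have $L^2$ norm at most $C$ for all data.

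\begin{lemma}\label{lem:member}
For a suitable $C_*$, both $\hf_\Delta$ and $\hf_J$ always belong to $\cF(L,T)$.
\end{lemma}

\begin{proof}
We may assume that $\Omega_n$ holds and $\chi>0$. The scalar $\chi\delta$ is absorbed in the output weights. Fix a family of level $j$ and split its coefficients into integer and fractional parts.

The integer parts have $O(j_*-j)$ bits each, and $2^{jd}(j_*-j)\lesssim\gamma_j^2\cB$. By \eqref{eq:share}, Lemma~\ref{lem:series}(ii) applies to them. Because $\chi>0$, fewer than $P_j$ fractional parts are nonzero. For $\hf_\Delta$ we have $P_j\le W_j^2H_j$, so case (i) applies to the fractional parts. For $\hf_J$ they are $2^{-b}$ times $b$-bit integers, and $2^{jd}+P_jb\le2\gamma_j^2\cB$, so case (ii) applies.

Thus each family contributes a network of size $(W_j,H_j)$. If $W\ge H$, place these networks side by side. If $W<H$, place them one after another, carrying $x$ and the running sum. As $\sum_j\gamma_j\le7$, the result has width at most $C'W$ and depth at most $C'H$. The constant $C'$ depends only on $\beta,d,F$, and in particular not on $C_*$. Take $C_*=C'$ and pad with identity layers.
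\end{proof}

\subsection{Risk and Variance Estimates}

\begin{lemma}\label{lem:g}
Outside an event of negligible probability, $\Omega_n$ holds and $\chi=1$ in a neighbourhood of $Y$. Moreover, uniformly over $f_0\in\Lambda$,
\[
\E\|g-f_0\|_{L^2}^2\lesssim r_n,\qquad\Delta(g)\lesssim r_n/\rho,\qquad J_1(g)\lesssim r_n/\rho .
\]
\end{lemma}

\begin{proof}
Condition on a design in $\Omega_n$ and on $u'$. The variables $\omega(u_\lambda)\in[0,1]$ are then independent. Since $\int_0^1\omega\le2\rho$, \eqref{eq:dither} bounds the mean of their sum over a family of level $j$ by $2C_1\rho\,2^{jd}\le P_j/4$. By Chernoff's bound the sum exceeds $P_j/2$ with probability at most $e^{-P_j/12}$. There are $O(\log n)$ families, so the first claim follows.

By \eqref{eq:stair} and the choice of $a_j$, $|\delta z_\lambda-\theta_\lambda|\le\delta+|\widetilde\theta_\lambda-\theta_\lambda|$. The risk bound follows from \eqref{eq:basis}, \eqref{eq:pilot}, \eqref{eq:frame} and $q\delta^2\asymp r_n$.

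Next, $\sum_i(\partial u_\lambda/\partial Y_i)^2=\operatorname{Var}(u_\lambda\mid\X)\le C$. By \eqref{eq:frame}, \eqref{eq:dither} and \eqref{eq:stair},
\[
\Delta(g)\lesssim\delta^2\sum_\lambda\E\big[1_{\Omega_n}s'(u_\lambda)^2\big]\lesssim q\delta^2/\rho .
\]

For the last bound, let $\widetilde\theta^0$, $u^0$ and $g^0$ be computed from the first $n-1$ observations, with all tuning constants unchanged. Section~\ref{sec:pilot} applies to them as well. By symmetry and Lemma~\ref{lem:J}, $J_1(g)\le n\E\|g-g^0\|_{L^2}^2$. As $g$ and $g^0$ are bounded, we may discard events of negligible probability. In particular we assume that both designs satisfy the eigenvalue condition. The updating formula for least squares reads
\[
u-u^0=\bm w\,\{Y_n-\langle\widetilde\theta^0,\bm\psi(X_n)\rangle\},\qquad
\bm w=\delta^{-1}(\Psi^\top\Psi)^{-1}\bm\psi(X_n),\qquad|\bm w|^2\lesssim q/n .
\]
Let $\bar\theta=\E(\widetilde\theta^0\mid\X)$. It is bounded and depends only on $X_1,\dots,X_{n-1}$. Given $\X$, the variable $\langle\widetilde\theta^0-\bar\theta,\bm\psi(X_n)\rangle$ is centred normal with variance $O(q/n)$. So outside an event of negligible probability,
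\[
|u_\lambda-u^0_\lambda|\le h_\lambda:=|w_\lambda|\,\xi,\qquad
\xi=1+|Y_n|+|\langle\bar\theta,\bm\psi(X_n)\rangle| .
\]
Here $\E\xi^2\le C$, and $\xi$ is independent of $u^0$ given $\X$. On the same event, the Cauchy--Schwarz inequality gives
\[
\{s(u_\lambda)-s(u_\lambda^0)\}^2\le h_\lambda\int_{-h_\lambda}^{h_\lambda}s'(u_\lambda^0+t)^2\,dt .
\]
By \eqref{eq:dither} and \eqref{eq:stair}, the mean of the right side given $(\X,\xi)$ is at most $Ch_\lambda^2/\rho$. Truncation is $1$-Lipschitz, so \eqref{eq:frame} yields $\E\|g-g^0\|_{L^2}^2\lesssim\delta^2q/(n\rho)\asymp r_n/(n\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:g}, $\E\|\hf_\Delta-g\|_{L^2}^2$ is negligible, and $\E\|\hf_J-g\|_{L^2}^2\lesssim4^{-b}r_n$. With Lemma~\ref{lem:member}, this shows that both estimators lie in $\cE_{K_0}(L,T)$ for a constant $K_0$.

The function $\chi$ is Lipschitz in $Y$ with a constant polynomial in $n$, and its gradient vanishes outside an event of negligible probability. Hence
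\[
\Delta(\hf_\Delta)\lesssim\frac{r_n}\rho\lesssim r_n\Big(1+\frac{q_n}{T^2L}\Big).
\]
By Lemma~\ref{lem:J} and the choice of $b$,
\[
J_m(\hf_J)\le2J_1(g)+\frac{2n}m\,\E\|\hf_J-g\|_{L^2}^2\lesssim\frac{r_n}\rho\lesssim r_n\Big(1+\frac{q_nb}{\cB}\Big).
\]
Since $b\lesssim1+\log(n/m)$ and $q_n\lesssim\cB\asymp T^2L^2\log T$, this is the stated bound.
\end{proof}

\section{Asymptotic Distribution and Testing with Small Networks}\label{sec:linear}

The inference in \citet{lbs22} is based on a network that is linear in $Y$. We now find the least size of such a network. Let $D_1,\dots,D_q$, with $q=(M+k-1)^d$, be the tensor product B-splines of order $k$ on $\Omega$ with knot spacing $1/M$.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(a)] Fix $\varepsilon>0$ and $A\ge2$, and let $n^\varepsilon\le q\le n$. There is $C$ with the following property. If $\min(L,T)\ge C$ and $T^2L\ge Cq$, then there are functions $\widetilde D_i$ with $\|\widetilde D_i-D_i\|_{\sup}\le n^{-A}$ whose entire linear span lies in $\cF(L,T)$.
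\item[(b)] Fix the design, and let $\hf$ be linear in $Y$ with values in $\cF(L,T)$. There is $f_1\in\Lambda$ with $\|f_1\|_{L^2}\gtrsim(T^2L)^{-\beta/d}$ such that $\hf$ has the same conditional law under $f_0=f_1$ as under $f_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $W=\lfloor T/C_*\rfloor$ and $H=\lfloor L/C_*\rfloor$. If $C$ is large in terms of $C_*$, then $W\ge2$, $H\ge1$ and $W^2H\ge q$. So $\varepsilon\log n\le\log(W^2H)\le4H\log W$, which is \eqref{eq:WH}. Sort the B-splines into $k^d$ classes by their multi-index modulo $k$. After an affine change of variables, each class consists of integer translates of the B-spline template, with $G=\lceil(M+k-1)/k\rceil$. Apply Lemma~\ref{lem:series}(i) to each class and add the $k^d$ networks. The sum has size $(W,H)$ with a constant that does not depend on $C_*$, and we take $C_*$ to be that constant.

(b) The range of $\hf$ is a linear space inside a locally Lipschitz image of $\R^p$, so its dimension is at most $p$. Take the functions $f_\theta$ of Section~\ref{sec:bumps}, with $N=\lceil(2p)^{1/d}\rceil^d$. The vectors $\theta$ for which $\hf$ maps $(f_\theta(X_i))_i$ to zero form a subspace of codimension at most $p$. An extreme point of its intersection with $[-a,a]^N$ has at least $N-p\ge N/2$ coordinates equal to $\pm a$. For this point, $f_1=f_\theta$ satisfies $\|f_1\|_{L^2}^2\ge Na^2/2\gtrsim p^{-2\beta/d}$.
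\end{proof}

Let $\sum_i\widehat b_iD_i$ be the least squares spline and $\hf_{\rm net}=\sum_i\widehat b_i\widetilde D_i$. When $q\log q=o(n)$, Lemma~7 of \citet{lbs22} gives $|\widehat b|^2=O_P(q)$. So the two estimators differ by $O_P(n^{1-A})$ in the sup norm. The proofs of Theorems~1--3 of that paper use the network only through its distance from the spline. Their risk bound, pointwise normal limit and test therefore carry over to $\hf_{\rm net}$, under the same conditions on $M$, as soon as $T^2L\ge Cq$. Their own network has $T\asymp q$ and $L\asymp\log n$, so that $T^2L\asymp q^2\log n$.

Part (b) shows that no linear smoother does better. Conditionally on the design, risk $O(r_n)$ requires $T^2L\gtrsim q_n$. A test based on $\hf$ that detects all alternatives at $L^2$ distance $Cn^{-2\beta/(4\beta+d)}$ requires $T^2L\gtrsim n^{2d/(4\beta+d)}$. These are the orders of $q$ used for estimation and for testing; the latter satisfies $q\log q=o(n)$ when $\beta>d/4$.

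\section{Extension to the Additive Model}\label{sec:additive}

An additive structure lowers the effective dimension, and the thresholds move with it. Let $\Lambda_+$ consist of the functions $\alpha+\sum_{l=1}^dg_l(x_l)$ with $|\alpha|\le F$, $g_l\in\Lambda^{\beta_l}(F,[0,1])$ and $\int_0^1g_l=0$. Put $\beta^*=\min_l\beta_l$.

\begin{theorem}\label{thm:additive}
Theorem~\ref{thm:main} holds with $\Lambda_+$ in place of $\Lambda$, $q_n=n^{1/(2\beta^*+1)}$ and $r_n=q_n/n$. The constants may depend on all the $\beta_l$.
\end{theorem}

\begin{proof}
For the lower bounds, let the $\phi_v$ be univariate bumps with $\int\varphi=0$, in a coordinate of smoothness $\beta^*$. They have disjoint supports and $\phi_v^2\le CN$, and $f_\theta\in\Lambda_+$ for $a=c_1N^{-\beta^*-1/2}$. Section~\ref{sec:lower} uses nothing else about the model class, so it applies with $(\beta^*,1)$ in place of $(\beta,d)$.

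For the upper bounds, take the univariate basis of Section~\ref{sec:pilot}, with the constant function as one of its elements. Use its nonconstant elements in each of the $d$ coordinates, and the constant once. This system is orthonormal on $\Omega$ and has a bounded number of families per level. It satisfies \eqref{eq:basis} with $(\beta^*,1)$ in place of $(\beta,d)$. These are the only properties of the basis used in Section~\ref{sec:upper}, where Lemma~\ref{lem:series} is now applied in dimension one.
\end{proof}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{lem:J}}

Given $S$ and $Z_{S^c}$, the statistics $g$ and $g^S$ are independent with the same law. This gives the first formula. As in \citet{es81}, write the Hoeffding decomposition $g=\sum_Ig_I$, with orthogonal terms indexed by the subsets $I$ of $\{1,\dots,n\}$. Then
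\[
\frac mnJ_m(g)=\sum_{I\ne\emptyset}\PP(I\cap S\ne\emptyset)\,\E\|g_I\|^2,\qquad
\PP(I\cap S\ne\emptyset)=\sum_{r=1}^m\binom{n-r}{|I|-1}\Big/\binom n{|I|}.
\]
The terms of the last sum are nonnegative and nonincreasing in $r$. This proves both monotonicity claims.

Let $U$ and $U'$ be independent uniform $n$-subsets of $n+m$ indices, and put $R=|U\setminus U'|$. For symmetric $\hf$,
\[
\E\int\widehat V_mQ=\frac n{2m}\E\|\hf_U-\hf_{U'}\|_{L^2}^2=\frac1m\E\big[R\,J_R(\hf)\big],
\]
where $RJ_R=0$ if $R=0$. Since $R\le m$, we have $RJ_m\le RJ_R\le mJ_m$. Finally $\E R=nm/(n+m)\ge m/2$. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

By Warren's theorem, $h$ real polynomials of degree at most $L+1$ in $p$ variables take at most $\{8e(L+1)h\}^p$ sign patterns in $\{-1,0,1\}^h$; see \citet{gj95}. Put $\eta=n^{-2}$ and fix $n_0$ points of $\Omega$. We count the patterns formed by the signs of $g(x)-t$, as $g$ ranges over $\cF(L,T)$. Here $x$ runs over the fixed points and $t$ over the $O(n^2)$ multiples of $\eta/2$ in $[-F,F]$.

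Once the signs of all pre-activations in the first $l-1$ layers are fixed at all the points, the pre-activations of layer $l$ are fixed polynomials of degree at most $l$ in the weights. Proceeding layer by layer, the number of patterns is at most
\[
(Cn_0n^2TL)^{p(L+1)} .
\]
Alternatively, each of the $2^{TL}$ ways of declaring the neurons active or inactive turns the pre-activations and the differences $g(x)-t$ into polynomials in the weights. The signs of all these polynomials determine the true activations, layer by layer, and hence the pattern. So the number of patterns is also at most
\[
(Cn_0n^2TL^2\,2^{TL})^p .
\]

Now take $e^B\ge3$ truncated networks with mutual $L^2$ distances above $\eta$. Any two of them differ by more than $\eta/2$ on a set of $Q$-probability at least $3\eta^2/(16F^2)$. By a union bound over the pairs, some sample of $n_0\le Cn^4B$ points meets all these sets. The networks then have distinct patterns on this sample.

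The first count gives $B\le CpL\log(nTLB)$. Using $\log B\le B/(2CpL)+\log(2CpL)$, we obtain $B\lesssim pL\log(nTL)$. In particular $\log n_0\lesssim\log(nTL)$, and the second count gives $B\lesssim p\{TL+\log(nTL)\}$. A maximal $\eta$-separated set is an $\eta$-net, so the lemma follows. \qed

\subsection{Index of Symbols}

\begin{itemize}
\item $q_n$, $r_n$: effective dimension and minimax rate.
\item $L$, $T$, $p$: depth, width and number of weights; $\ell=\min\{T,\log(TL)\}$.
\item $\Delta$, $J_m$: delta-method and delete-$m$ jackknife criteria; Section~\ref{sec:prelim}.
\item $\cE_K(L,T)$, $\Delta^*$, $J_m^*$: rate-optimal network estimators and their least inflation factors; Section~\ref{sec:main}.
\item $N$, $\phi$, $\Pi$, $\df$: number of bumps, their vector, the coefficient map, and degrees of freedom; Section~\ref{sec:bumps}.
\item $j_*$, $\delta$, $u$, $\Omega_n$: resolution, step size, scaled coefficients, and good-design event of the pilot; Section~\ref{sec:pilot}.
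\item $W$, $H$, $\cB$, $\gamma_j$: reduced width and depth, capacity in bits, and share of level $j$; Section~\ref{sec:upper}.
\item $s$, $\rho$, $P$, $b$, $\chi$: staircase, ramp length, budget of precise coefficients, their number of bits, and cutoff; Section~\ref{sec:upper}.
\end{itemize}

\end{document}
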